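\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Hs}{\mathcal{H}^{s_\circ}}
\newcommand{\Rb}{\mathrm{R}^\flat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of bootstrap validity\\ for distributed kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

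\begin{abstract}
Divide and conquer Kernel Ridge Regression averages estimators computed on disjoint parts of a sample. Avanesov (2020) proposed to obtain $L_2$-confidence bands by resampling these estimators. His bound on the bootstrap error rests on a Berry--Esseen theorem in Hilbert space, a Gaussian comparison theorem and several concentration inequalities. We give a short proof whose only tools are Esseen's smoothing inequality and Hoeffding's inequality for vectors. It improves the exponent of the resampling term from $(4s-1)/(8s)$ to $1/2$, up to a logarithm, where $s$ is the smoothness of the kernel. The published bound is false as printed: its bias term lacks a factor $n^{1/(4s+2)}$. We prove the theorem with the correct bias term. A matching lower bound shows that this correction loses no valid case of the original claim.
\end{abstract}

\section{Introduction}
In nonparametric regression one estimates a function $f^*$ on a compact set $\mathcal X\subset\mathbb R^d$ from observations
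\[
 y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge3.
\]
Here the covariates $X_i$ are i.i.d.\ with law $\pi$. The errors $\varepsilon_i$ are i.i.d., independent of the covariates, centered and of variance $\sigma^2>0$. Kernel Ridge Regression (KRR) attains the optimal rates in this model \citep{CDV}, but its cost is cubic in $n$. \citet{ZDW} showed that one may split the sample into $P$ parts and average the local estimators without harming the rate.

\citet{Av20} added a bootstrap to this method, and his main result, Theorem~3, bounds its error. A later paper treats bands on a finite prediction set \citep{Av21}. \citet{HHS} study uncertainty quantification for distributed Gaussian process regression, and \citet{SV} develop a bootstrap for KRR on the full sample.

The only proof of that main result known to us is the original one. It applies the central limit theorem of \citet{ZSU} in the real world and in the bootstrap world. It then compares the two Gaussian limits by a theorem of \citet{GNSU}, which requires a nuclear norm bound for an empirical covariance. The matrix Bernstein and Hanson--Wright inequalities and a consistency theorem for KRR supply the hypotheses. Newer Gaussian approximations on balls are available \citep{FK,NSSU,Zhi}. These are substantial theorems, so citing one of them would only move the difficulty elsewhere.

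The contribution of this paper is a proof that uses none of these results. It rests on one observation: the number of significant eigenvalues in this problem is a power of $n$. The characteristic function of the squared error is therefore negligible outside a short interval, and inside that interval a crude Taylor expansion is accurate enough. The expansion tolerates unequal covariances, provided they are close in operator norm and have close traces. A single lemma thus compares both worlds with the same Gaussian vector, and the nuclear norm is not needed.

The individual devices are classical. Replacing summands one at a time is the method of \citet{Lin}. The symmetrization of a quadratic form is due to \citet{Go}; see \citet{Yu} for its use on balls in Hilbert space. Our treatment of a Gaussian shift is an easy case of the Fourier argument of \citet{GNSU}. We bound the noise as \citet{HKZ} do, and we normalize the design operator as \citet{CDV} do.

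The published inequality cannot be proved literally, because its bias term is too small. We prove it with the correct term (Theorem~\ref{th:main}) and show that this term is sharp (Theorem~\ref{th:lower}). Corollary~\ref{cor} then recovers the published inequality wherever it is true, within the range of $P$ used in the original paper.

\subsection{Notation}
Let $k(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x')$ be the Mercer expansion of the kernel, with $\mu_j$ nonincreasing and $\phi_j$ orthonormal in $L_2(\pi)$. We identify $f=\sum_jf_j\phi_j$ with its sequence of coefficients, so that the $L_2(\pi)$-norm $\|f\|_2$ is the $\ell_2$-norm. Put
\[
 \|f\|_{\Hk}^2=\sum_jf_j^2/\mu_j,\qquad \|f\|_{\Hs}^2=\sum_jj^{2s_\circ}f_j^2 .
\]
The symbol $\|\cdot\|$ is the $\ell_2$-norm of a vector or the norm of an operator, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. For random vectors we write
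\[
 \dist(U,U')=\sup_{r>0}\bigl|\PP\{\|U\|^2<r\}-\PP\{\|U'\|^2<r\}\bigr|.
\]
Positive constants $c,C$ may change at each occurrence. They depend only on the constants in Assumptions~\ref{as:decay} and~\ref{as:bdd} and on the ratio $\g/\sigma$, with $\g$ from Assumption~\ref{as:noise}. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{The algorithm}
We recall the procedure of \citet{Av20}. The indices are divided into groups $S_1,\dots,S_P$, each of size $S=n/P$. For a parameter $\rho>0$ the local and the averaged estimators are
\begin{equation}\label{krr}
 \hat f_p=\arg\min_{f\in\Hk}\Bigl\{\frac1S\sum_{i\in S_p}(y_i-f(X_i))^2+\rho\|f\|_{\Hk}^2\Bigr\},
 \qquad \bar f=\frac1P\sum_{p=1}^P\hat f_p .
\end{equation}
The bootstrap estimator $\bar f^\flat$ is the average of $P$ independent uniform draws from the list $\hat f_1,\dots,\hat f_P$. Its law given the data is denoted by $\PP^\flat$. The confidence band is the $L_2$-ball around $\bar f$ whose radius is a $\PP^\flat$-quantile of $\|\bar f^\flat-\bar f\|_2$. The accuracy of the procedure is measured by
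\[
 \Rb=\sup_{r>0}\bigl|\PP\{\|\bar f-f^*\|_2^2<r\}-\PP^\flat\{\|\bar f^\flat-\bar f\|_2^2<r\}\bigr| .
\]

\section{Theoretical analysis}
\subsection{Assumptions}
The three assumptions are those of the original paper.
\begin{assumption}[Polynomial eigendecay]\label{as:decay}
 $\mu_j\asymp j^{-2s}$ for some $s>1/2$.
\end{assumption}
\begin{assumption}[Bounded eigenfunctions]\label{as:bdd}
 $|\phi_j(x)|\le C_\phi$ for all $j$ and all $x\in\mathcal X$.
\end{assumption}
\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
 $\E e^{u\varepsilon_1}\le e^{\g^2u^2/2}$ for all real $u$.
\end{assumption}

\subsection{Theoretical results}
For $f^*\in\Hs$, $s_\circ>s$ and $\rho=n^{-2s/(2s+1)}$, Theorem~3 of \citet{Av20} asserts that
\begin{equation}\label{printed}
 \Rb\le CQ,\qquad
 Q=\Bigl(\frac{\sigma^2n^{\frac2{2s+1}}\log^2n}{P}\Bigr)^{\frac{4s-1}{8s}}
 +n^{-\frac{2\min\{s,s_\circ-s\}}{2s+1}}\|f^*\|_{\Hs}^2 .
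\end{equation}
Three conventions are implicit in this statement. First, $\Rb$ is random, and the original proof works on an event of probability $1-O(1/P)$. Second, the constant depends on the noise: that proof absorbs a power of $\g/\sigma$, and rescaling the responses changes $Q$ but not $\Rb$. We state scale-free bounds and compare them with \eqref{printed} at $\sigma=1$. Third, the number of groups must satisfy
\begin{equation}\label{prange}
 P\le c\,n^{\frac{2s-1}{2s+1}}/\log n
\end{equation}
with a small constant $c\le1$. The original paper displays this condition in its Theorem~2 and imposes it in the discussion of its Theorem~3. It ensures the regularity of the local designs on which both proofs rely. Remark~\ref{rem:P} shows that an upper bound on $P$ cannot be omitted.

Define the effective dimension, the resampling error and the relative bias by
\[
 N=\bigl\lceil n^{\frac1{2s+1}}\bigr\rceil,\qquad
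 \Delta=N\sqrt{\frac{\log n}{P}},\qquad
 b(L)=\sqrt N\;n^{-\frac{2\min\{s,s_\circ-s\}}{2s+1}}\,\frac{L^2}{\sigma^2}.
\]
The proof has two parts. Lemma~\ref{lem:local} shows that, outside a negligible event, $\sqrt n(\bar f-f^*)/\sigma$ equals $W+a$. Here $a$ is deterministic and $W$ is a normalized sum of $P$ centered i.i.d.\ vectors of norm $O(\sqrt N)$. The $N$ leading eigenvalues of their covariance $\Sigma$ are of order one. Given the data, $\sqrt n(\bar f^\flat-\bar f)/\sigma$ is a sum of the same kind, with $a=0$ and a slightly different covariance. Lemma~\ref{lem:ball} compares every such sum with $\mathcal N(0,\Sigma)$. The outcome is the following theorem.

\begin{theorem}\label{th:main}
 Let Assumptions~\ref{as:decay}--\ref{as:noise} and \eqref{prange} hold, let $\rho=n^{-2s/(2s+1)}$, and let $f^*\in\Hs$ with $s_\circ>s$. With probability at least $1-1/n$,
 \begin{equation}\label{main}
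  \Rb\le C\Delta\log(2+1/\Delta)+C\,b(\|f^*\|_{\Hs}).
 \end{equation}
\end{theorem}
The complete proof is in Appendices~\ref{app:local} and~\ref{app:boot}. Since $\Rb\le1$ and $1/n\le\Delta$, the same bound holds for $\E\Rb$.

Only the case $\Delta\le1$ is of interest, and then
\begin{equation}\label{compare}
 \Delta\log(2+1/\Delta)\le C\Delta^{1-\frac1{4s}}\le C\Bigl(\frac{n^{\frac2{2s+1}}\log n}{P}\Bigr)^{\frac{4s-1}{8s}} .
\end{equation}
So the first term of \eqref{main} improves on the first term of \eqref{printed}. The second term has an extra factor $\sqrt N$. The reason is that the squared bias must be compared with the standard deviation $\sigma^2\sqrt N/n$ of the squared error, and not with its mean $\sigma^2N/n$. This scale is familiar from the theory of confidence balls \citep{Li,RV}. The factor is unavoidable.

\begin{theorem}\label{th:lower}
 In the setting of Theorem~\ref{th:main}, for every $L>0$ there is an $f^*$ with $\|f^*\|_{\Hs}\le L$ such that, with probability at least $1-1/n$,
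 \[
  \Rb\ge c\min\{1,b(L)\}-C\Delta\log(2+1/\Delta).
 \]
\end{theorem}
For example, take $s>3/2$, $s_\circ=s+1/4$, $\sigma=L=1$ and $P=\sqrt n$, with $n$ running through the squares. Then \eqref{prange} holds for large $n$, both $Q$ and $\Delta$ tend to zero, and $b(1)\ge1$. Hence $\Rb$ stays bounded away from zero, and \eqref{printed} fails. Validity over a ball of $\Hs$ requires $s_\circ>s+1/4$, and not merely $s_\circ>s$.

The correction loses nothing that was true. In particular, it does not affect the choice $s=\frac23s_\circ$ discussed in the original paper.

\begin{corollary}\label{cor}
 Consider the setting of Theorem~\ref{th:main} with $\sigma=1$.
 \begin{enumerate}
  \item[(i)] If $s_\circ\ge\frac32s$ and $\|f^*\|_{\Hs}^2\le N$, then \eqref{printed} holds with probability at least $1-1/n$.
  \item[(ii)] Fix any $n,P,s_\circ$ and $L$. Suppose that $\PP\{\Rb\le C'Q\}\ge1/2$ for every $f^*$ with $\|f^*\|_{\Hs}\le L$. Then for every such $f^*$ the right-hand side of \eqref{main}, capped at $1$, is at most $C(1+C')Q$.
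 \end{enumerate}
\end{corollary}
Theorem~\ref{th:lower} and Corollary~\ref{cor} are proved in Appendix~\ref{app:lower}. They play no part in the proof of Theorem~\ref{th:main}.

\begin{remark}\label{rem:P}
 Take $P=n$, $f^*=\phi_1$ and a kernel with $k(x,x)=1$, such as a normalized periodic Sobolev kernel under the uniform design. Then $\hat f_p=y_pk(X_p,\cdot)/(1+\rho)$ has a bounded second moment and mean $\mu_1\phi_1/(1+\rho)$, where $\mu_1<\sum_j\mu_j=1$. In probability, therefore, $\|\bar f-f^*\|_2\to1-\mu_1>0$ and $\|\bar f^\flat-\bar f\|_2\to0$. So $\Rb\to1$, although $Q\to0$.
\end{remark}

\section{Conclusion and future work}
Validity of the bootstrap for divide and conquer KRR follows from the normal equations and two elementary bounds on a characteristic function. The growth of the effective dimension is what allows both bounds to be crude. The argument also gives the exact order of the bias term.

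We do not claim that the resampling term is sharp. For equal covariances and centered balls, the theorem of \citet{NSSU} gives a Gaussian approximation error of order $N/P$ in our setting. This suggests that far fewer than $N^2$ groups may suffice. At the other end of the range, the proof of Theorem~\ref{th:main} uses \eqref{prange} only to obtain \eqref{design} below. A sharper inequality for the sample covariance would thus allow more groups.

\begin{thebibliography}{99}
\bibitem[Avanesov(2020)]{Av20} V.~Avanesov. Data-driven confidence bands for distributed nonparametric regression. In \emph{Conference on Learning Theory}, 2020. arXiv:1912.06689.
\bibitem[Avanesov(2021)]{Av21} V.~Avanesov. Uncertainty quantification for distributed regression. arXiv:2105.11425, 2021.
\bibitem[Caponnetto and De~Vito(2007)]{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.
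\bibitem[Fang and Koike(2020)]{FK} X.~Fang and Y.~Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339, 2020.
\bibitem[G\"otze(1979)]{Go} F.~G\"otze. Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete}, 50, 1979.
\bibitem[G\"otze et~al.(2019)]{GNSU} F.~G\"otze, A.~Naumov, V.~Spokoiny and V.~Ulyanov. Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli}, 25(4A), 2019.
\bibitem[Hadji et~al.(2022)]{HHS} A.~Hadji, T.~Hesselink and B.~Szab\'o. Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150, 2022.
\bibitem[Hsu et~al.(2012)]{HKZ} D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem[Li(1989)]{Li} K.-C.~Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
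\bibitem[Lindeberg(1922)]{Lin} J.~W.~Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15, 1922.
\bibitem[Naumov et~al.(2026)]{NSSU} A.~Naumov, S.~Samsonov, V.~Spokoiny and V.~Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722, 2026.
\bibitem[Petrov(1975)]{Pe} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem[Pinelis(1994)]{Pi} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Robins and van~der~Vaart(2006)]{RV} J.~Robins and A.~van~der~Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Singh and Vijaykumar(2023)]{SV} R.~Singh and S.~Vijaykumar. Kernel ridge regression inference. arXiv:2302.06578, 2023.
\bibitem[Yurinskii(1982)]{Yu} V.~V.~Yurinskii. On the accuracy of normal approximation of the probability of hitting a ball. \emph{Theory Probab. Appl.}, 27, 1982.
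\bibitem[Zalesskii et~al.(1991)]{ZSU} B.~A.~Zalesskii, V.~V.~Sazonov and V.~V.~Ulyanov. A precise estimate of the rate of convergence in the central limit theorem in Hilbert space. \emph{Math. USSR-Sb.}, 68, 1991.
\bibitem[Zhang et~al.(2015)]{ZDW} Y.~Zhang, J.~Duchi and M.~Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem[Zhilova(2026)]{Zhi} M.~Zhilova. Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195, 2026.
\end{thebibliography}

\appendix

\section{Analysis of a local estimator}\label{app:local}
Put $w_j=\mu_j/(\mu_j+\rho)$, $D=\operatorname{diag}(\sqrt{w_j})$ and $\psi_i=(\sqrt{w_j}\,\phi_j(X_i))_{j\ge1}$. Since $\rho\asymp N^{-2s}\asymp\mu_N$, we have $w_N\ge c$ and $\sum_jw_j\le N+\sum_{j>N}\mu_j/\rho\le CN$. Consequently
\[
 \|D\|\le1,\qquad \|\psi_i\|^2\le CN,\qquad \E\psi_i\psi_i^T=D^2 .
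\]
The elements of $\Hk$ are the sequences $f=D\theta$ with $\theta\in\ell_2$. For them $f(X_i)=\langle\theta,\psi_i\rangle$ and $\rho\|f\|_{\Hk}^2=\langle\theta,(I-D^2)\theta\rangle$. Write $f^*=D\theta^*$, fix a group $S_p$, and set
\[
 B=\frac1S\sum_{i\in S_p}\psi_i\psi_i^T,\quad A=B+I-D^2,\quad
 \xi=\frac1{\sigma\sqrt S}\sum_{i\in S_p}\varepsilon_i\psi_i,\quad
 h=\frac{\sqrt n}{\sigma}(I-D^2)\theta^* .
\]
The normal equation of \eqref{krr} is $A\hat\theta=B\theta^*+\sigma\xi/\sqrt S$. Hence
\begin{equation}\label{identity}
 \frac{\sqrt S}{\sigma}(\hat f_p-f^*)=DA^{-1}\bigl(\xi-h/\sqrt P\bigr).
\end{equation}
Let $\nu=\min\{s_\circ/s,2\}$. The inequalities $\mu_j+\rho\ge\mu_j^{\nu-1}\rho^{2-\nu}$ and $n\rho\le N$ give
\begin{equation}\label{bias}
 \|h\|^2=\frac n{\sigma^2}\sum_j\frac{\rho^2(f_j^*)^2}{\mu_j(\mu_j+\rho)}
 \le\frac{n\rho^\nu}{\sigma^2}\sum_j\frac{(f_j^*)^2}{\mu_j^\nu}
 \le C\sqrt N\,b(\|f^*\|_{\Hs}).
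\end{equation}
Fix a constant $\eta>0$ such that $\eta\le w_N^2/40$ for all $n$. The constant in \eqref{prange} is chosen after $\eta$.

\begin{lemma}\label{lem:local}
 Suppose that \eqref{prange} holds, $n\ge C$, $P\ge N^2$ and $\|h\|^2\le N$. There are i.i.d.\ vectors $Y_1,\dots,Y_P$ such that each $Y_p$ equals \eqref{identity} with probability at least $1-3n^{-3}$. With $\Sigma=\Var Y_1$ and $a=\sqrt P\,\E Y_1$, they satisfy
 \[
  \|Y_p\|^2\le CN,\qquad c\le\lambda_N(\Sigma)\le\|\Sigma\|\le C,\qquad \|a+Dh\|\le3\eta\|h\|+1/n .
 \]
\end{lemma}
\begin{proof}
 \emph{The design.} The operator $A-I=B-D^2$ is an average of $S$ centered i.i.d.\ operators of Frobenius norm at most $CN$. By Lemma~\ref{lem:hoeffding} and \eqref{prange}, the event $\cA=\{\|A-I\|\le\eta\}$ satisfies
 \begin{equation}\label{design}
  \PP(\cA^c)\le2\exp(-c\eta^2S/N^2)\le2n^{-3}.
 \end{equation}
 On $\cA$ we have $\|A^{-1}\|\le2$, $\|A^{-1}-I\|\le2\eta$ and $\|B\|\le2$.

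 \emph{The noise.} Condition on a design in $\cA$. Let $\zeta$ be an independent standard Gaussian vector in the span of the $\psi_i$, and let $u=\sigma/(2\g)$. By Assumption~\ref{as:noise},
 \[
  \E e^{u^2\|\xi\|^2/2}=\E e^{u\langle\zeta,\xi\rangle}\le\E e^{\langle\zeta,B\zeta\rangle/8}
  =\prod_j\bigl(1-\lambda_j(B)/4\bigr)^{-1/2}\le e^{\tr B/4}\le e^{CN}.
 \]
 So for a large constant $C_1$ the event $\cE=\cA\cap\{\|\xi\|^2\le C_1N\}$ satisfies
 \begin{equation}\label{noise}
  \E\bigl[(1+\|\xi\|^2)\,\ind_{\cA\setminus\cE}\bigr]\le e^{-N}.
 \end{equation}
 Define $Y_p$ as the vector \eqref{identity} multiplied by $\ind_\cE$. Then $\|Y_p\|^2\le CN$, and $\PP(\cE^c)\le3n^{-3}$ for large $n$.

 \emph{The mean.} The vector $Y^\circ=\ind_\cA DA^{-1}\xi$ is centered, and
 \begin{equation}\label{diff}
  Y_p-Y^\circ=-\ind_\cE\,DA^{-1}h/\sqrt P-\ind_{\cA\setminus\cE}\,DA^{-1}\xi .
 \end{equation}
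 Taking expectations gives $\|a+Dh\|\le(2\eta+3n^{-3})\|h\|+2\sqrt P\,e^{-N}$. For large $n$ this is the claim about $a$.

 \emph{The covariance.} We have $\Var Y^\circ=\E[\ind_\cA DA^{-1}BA^{-1}D]$, and $\|A^{-1}BA^{-1}-D^2\|\le10\eta$ on $\cA$. Thus $\|\Var Y^\circ-D^4\|\le10\eta+2n^{-3}\le w_N^2/2$. For a unit vector $v$, the variance of $\langle v,Y^\circ\rangle$ is therefore at most $2$. It is at least $w_N^2/2$ if $v$ is supported on the first $N$ coordinates. By \eqref{noise} and \eqref{diff},
 \[
  \E\|Y_p-Y^\circ\|^2\le4\|h\|^2/P+4e^{-N}\le8/N .
 \]
 So the standard deviations of $\langle v,Y_p\rangle$ and $\langle v,Y^\circ\rangle$ differ by at most $\sqrt{8/N}$. For large $n$ the bounds on $\Sigma$ follow by the min-max principle.
\end{proof}

\section{Bootstrap validity proof}\label{app:boot}
The next lemma does not refer to the regression model. Its constants depend only on $K$.

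\begin{lemma}\label{lem:ball}
 Let $K\ge1$ and $\max\{N/\sqrt P,\,N^{-K}\}\le\Delta\le c$. Let $Z_1,\dots,Z_P$ be centered i.i.d.\ vectors in $\ell_2$ with covariance $V$. Let $\gamma\sim\mathcal N(0,\Sigma)$ be a Gaussian vector in $\ell_2$, and let $a\in\ell_2$. Suppose that
 \begin{gather*}
  \|Z_p\|^2\le KN,\qquad \|a\|^2\le KN,\qquad K^{-1}\le\lambda_N(\Sigma)\le\|\Sigma\|\le K,\\
  \|V-\Sigma\|+|\tr(V-\Sigma)|\le K\Delta .
 \end{gather*}
 Then $W=P^{-1/2}\sum_pZ_p$ satisfies
 \[
  \dist(W+a,\gamma+a)\le C\Delta\log(1/\Delta),\qquad \dist(\gamma+a,\gamma)\le C\|a\|^2/\sqrt N .
 \]
\end{lemma}
\begin{proof}
 Since $\Delta$ is small, $N$ and $P$ are large, $\|V\|\le2K$, $\lambda_N(V)\ge1/(2K)$ and $\tr\Sigma\le CN$. For $t>0$ put
 \[
  \Phi(t)=\E e^{\ii t\|W+a\|^2},\qquad \Gamma_a(t)=\E e^{\ii t\|\gamma+a\|^2}.
 \]

 \emph{Step 1: the Gaussian vector.} Take an eigenbasis of $\Sigma$ with eigenvalues $\lambda_j$. Integrating coordinate by coordinate gives
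 \begin{equation}\label{gauss}
  \Gamma_a(t)=\Gamma_0(t)e^{z(t)},\qquad
  z(t)=\sum_j\frac{\ii ta_j^2}{1-2\ii t\lambda_j},\qquad
  |\Gamma_0(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}.
 \end{equation}
 Here $\operatorname{Re}z(t)\le0$ and $|z(t)|\le t\|a\|^2$. Hence
 \begin{equation}\label{gaussdecay}
  |\Gamma_a(t)|\le|\Gamma_0(t)|\le(1+ct^2)^{-N/4},\qquad
  |\Gamma_a(t)-\Gamma_0(t)|\le t\|a\|^2|\Gamma_0(t)| .
 \end{equation}
 As $(1+ct^2)^{N/4}\ge1+cNt^2/4$, we have $\int_0^\infty|\Gamma_0|\le C/\sqrt N$. By Fourier inversion, $\|\gamma\|^2$ and $\|\gamma+a\|^2$ have continuous densities bounded by $C/\sqrt N$. Lemma~\ref{lem:esseen} with $T\to\infty$ now gives the second claim.

 \emph{Step 2: low frequencies.} We show that
 \begin{equation}\label{low}
  |\Phi(t)-\Gamma_a(t)|\le C\Delta\,(t+Nt^2),\qquad 0<t\le1 .
 \end{equation}
 Replace the $Z_p$ one at a time by independent copies $\gamma_p$ of $\gamma$. At the $p$-th replacement the unchanged part is
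 \[
  H=a+P^{-1/2}\Bigl(\sum_{q<p}\gamma_q+\sum_{q>p}Z_q\Bigr).
 \]
 Independent centered vectors obey $\E\|\sum x_q\|^4\le\sum\E\|x_q\|^4+3(\sum\E\|x_q\|^2)^2$, so $\E\|H\|^4\le CN^2$. For $x\in\{Z_p,\gamma_p\}$ write
 \[
  t\|H+x/\sqrt P\|^2=t\|H\|^2+u+v,\qquad u=2t\langle H,x\rangle/\sqrt P,\quad v=t\|x\|^2/P ,
 \]
 and use the expansion
 \[
  \bigl|e^{\ii(u+v)}-(1+\ii u+\ii v-u^2/2)\bigr|\le|u|^3+|u|v+v^2 .
 \]
 Given $H$, the expectations of the polynomial for the two choices of $x$ differ by at most
 \[
  \frac{t\,|\tr(V-\Sigma)|+2t^2|\langle H,(V-\Sigma)H\rangle|}{P}\le\frac{C\Delta\,(t+t^2\|H\|^2)}{P}.
 \]
 For the remainder, note that $\E[|\langle H,x\rangle|^3\mid H]\le C\sqrt N\|H\|^3$. For $x=Z_p$ this follows from $\|Z_p\|^2\le KN$ and $\|V\|\le2K$. For $x=\gamma_p$ it follows from $\|\Sigma\|\le K$. Also $\E[\|H\|\|x\|^3]$ and $\E\|x\|^4$ are at most $CN^2$. Therefore, for $t\le1$,
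 \[
  \E\bigl[|u|^3+|u|v+v^2\bigr]\le Ct^2N^2P^{-3/2}\le C\Delta Nt^2/P .
 \]
 Summing over the $P$ replacements proves \eqref{low}.

 \emph{Step 3: high frequencies.} With $T=1/(\Delta\sqrt N)$ we show that
 \begin{equation}\label{high}
  |\Phi(t)|^2\le(1+ct^2)^{-N/2}+Ce^{-cN},\qquad 0<t\le T .
 \end{equation}
 Let $m=\lfloor P/2\rfloor$, $U=P^{-1/2}\sum_{p\le m}Z_p$ and $\omega(x)=|\E e^{\ii\langle x,U\rangle}|$. Let $\Pi$ be the projector onto $N$ leading eigenvectors of $V$. Put $\kappa=1/(3\sqrt K)$ and $r=N/(2\sqrt K)$.

 Suppose that $\|x\|\le2Tr$. Then $\|x\|\le\sqrt{P/(KN)}$, so $y=\langle x,Z_1-Z_2\rangle/\sqrt P$ lies in $[-2,2]$. On that interval $\cos y\le1-y^2/3$. Since $m\ge P/3$, we get
 \begin{equation}\label{linear}
  \omega(x)^2=(\E\cos y)^m\le\exp\Bigl(-\frac{2m}{3P}\langle x,Vx\rangle\Bigr)\le e^{-\kappa^2\|\Pi x\|^2},
  \qquad\|x\|\le2Tr .
 \end{equation}

 Write $W+a=U+R$. Let $U'$ be a copy of $U$ independent of everything else, and put $\tilde U=U-U'$. Jensen's inequality gives
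 \[
  |\Phi(t)|^2\le\E\,\Bigl|\E\bigl[e^{\ii t\|U\|^2+2\ii t\langle U,R\rangle}\bigm|R\bigr]\Bigr|^2
  =\E\Bigl[e^{\ii t(\|U\|^2-\|U'\|^2)}e^{2\ii t\langle\tilde U,R\rangle}\Bigr]
  \le\E\,\omega(2t\tilde U).
 \]
 In the last step we integrated over $R$ first; it contains a copy of $U$ as an independent summand. By \eqref{linear},
 \[
  \E\,\omega(2t\tilde U)\le\E e^{-2\kappa^2t^2\|\Pi\tilde U\|^2}+\PP\{\|\tilde U\|>r\}.
 \]
 Let $\zeta$ be an independent standard Gaussian vector in the range of $\Pi$. A second use of \eqref{linear} gives
 \[
  \E e^{-2\kappa^2t^2\|\Pi\tilde U\|^2}=\E e^{2\ii\kappa t\langle\zeta,\tilde U\rangle}
  =\E\,\omega(2\kappa t\zeta)^2\le\E e^{-4\kappa^4t^2\|\zeta\|^2}+\PP\{\|\zeta\|>r\}.
 \]
 The last expectation equals $(1+8\kappa^4t^2)^{-N/2}$. Lemma~\ref{lem:hoeffding} gives $\PP\{\|\tilde U\|>r\}\le2e^{-r^2/(2KN)}$, and Markov's inequality gives $\PP\{\|\zeta\|>r\}\le2^{N/2}e^{-r^2/4}$. Both are at most $Ce^{-cN}$, which proves \eqref{high}.

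 \emph{Step 4: smoothing.} Put $t_0^2=C_2\log(1/\Delta)/N$ with a large constant $C_2$. We have $\log(1/\Delta)\le K\log N$. For small $\Delta$ it follows that $t_0\le1$ and $1\le T/t_0\le1/\Delta$. By \eqref{gaussdecay} and \eqref{high}, both $|\Gamma_a|$ and $|\Phi|$ are at most $C\Delta$ on $[t_0,T]$. Lemma~\ref{lem:esseen} and \eqref{low} now give
 \[
  \dist(W+a,\gamma+a)\le C\Delta\int_0^{t_0}(1+Nt)\,dt+C\Delta\int_{t_0}^T\frac{dt}t+\frac C{T\sqrt N}
  \le C\Delta\log(1/\Delta).\qedhere
 \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
 Since $\Rb\le1$, we may assume that $b(\|f^*\|_{\Hs})\le1$ and that $\Delta$ is below a small constant. Note that
 \[
  \Delta\ge N/\sqrt P\ge N/\sqrt n\ge N^{-s}.
 \]
 Thus $n$ is large and $P\ge N^2$. By \eqref{bias}, $\|h\|^2\le C\sqrt N\le N$. Take $Y_p,\Sigma,a$ from Lemma~\ref{lem:local}; then $\|a\|\le2\|h\|+1/n$. Put
 \[
  Z_p=Y_p-\E Y_p,\qquad \bar Z=\frac1P\sum_pZ_p,\qquad \hat\Sigma=\frac1P\sum_pZ_pZ_p^T-\bar Z\bar Z^T .
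 \]
 With probability at least $1-3n^{-2}$, every $Y_p$ equals \eqref{identity}. On this event
 \[
  \frac{\sqrt n}\sigma(\bar f-f^*)=a+\frac1{\sqrt P}\sum_pZ_p,\qquad
  \frac{\sqrt n}\sigma(\bar f^\flat-\bar f)=\frac1{\sqrt P}\sum_pZ_p^\flat ,
 \]
 where the $Z_p^\flat$ are independent uniform draws from $Z_1-\bar Z,\dots,Z_P-\bar Z$. Under $\PP^\flat$ they are centered, have covariance $\hat\Sigma$ and satisfy $\|Z_p^\flat\|^2\le CN$.

 Apply Lemma~\ref{lem:hoeffding} to the operators $Z_pZ_p^T-\Sigma$, to their traces and to the vectors $Z_p$. With probability at least $1-6n^{-2}$,
 \[
  \Bigl\|\frac1P\sum_pZ_pZ_p^T-\Sigma\Bigr\|_F\le C\Delta,\qquad
  \Bigl|\frac1P\sum_p\|Z_p\|^2-\tr\Sigma\Bigr|\le C\Delta,\qquad \|\bar Z\|\le C\Delta .
 \]
 These bounds imply $\|\hat\Sigma-\Sigma\|+|\tr(\hat\Sigma-\Sigma)|\le C\Delta$.

 Now use Lemma~\ref{lem:ball} twice with the same $\gamma\sim\mathcal N(0,\Sigma)$. Under $\PP$ take $V=\Sigma$ and the shift $a$. Under $\PP^\flat$ take $V=\hat\Sigma$ and the shift $0$. By the triangle inequality, with probability at least $1-9n^{-2}\ge1-1/n$,
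 \begin{equation}\label{twosided}
  \bigl|\Rb-\dist(\gamma+a,\gamma)\bigr|\le C\Delta\log(1/\Delta)+3n^{-2}\le C\Delta\log(1/\Delta).
 \end{equation}
 Finally, Lemma~\ref{lem:ball} and \eqref{bias} give
 \[
  \dist(\gamma+a,\gamma)\le C\|a\|^2/\sqrt N\le C\,b(\|f^*\|_{\Hs})+Cn^{-2}.\qedhere
 \]
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
\begin{lemma}\label{lem:shift}
 In the setting of Lemma~\ref{lem:ball}, suppose also that $\|a\|^2\le K\sqrt N$. Then $\dist(\gamma+a,\gamma)\ge c\|a\|^2/\sqrt N$.
\end{lemma}
\begin{proof}
 Let $F(r)=\PP\{\|\gamma\|^2<r\}-\PP\{\|\gamma+a\|^2<r\}$. In an eigenbasis of $\Sigma$ the coordinates of $\gamma$ are independent, and a shift makes the square of each one stochastically larger. Hence $F\ge0$. Moreover $\int F=\E\|\gamma+a\|^2-\E\|\gamma\|^2=\|a\|^2$.

 Let $0<t\le c/\sqrt N$. Since $\tr\Sigma^2\le CN$, formula \eqref{gauss} gives
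 \[
  |\Gamma_0(t)|\ge e^{-t^2\tr\Sigma^2}\ge\tfrac12,\qquad
  \tfrac12t\|a\|^2\le\operatorname{Im}z(t)\le|z(t)|\le\tfrac12 .
 \]
 As $|e^z-1|\ge|z|/2$ for $|z|\le1/2$, the Fourier transform of $F$ satisfies
 \[
  |\hat F(t)|=|\Gamma_a(t)-\Gamma_0(t)|/t\ge\|a\|^2/8 .
 \]
 Plancherel's identity now yields $\|a\|^2\sup F\ge\int F^2\ge c\|a\|^4/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
 We may assume that $\Delta$ is small, as the claim is trivial otherwise. By decreasing $L$ we may also assume that $b(L)\le1$. Take $f^*=Lj^{-s_\circ}\phi_j$, with $j=N$ if $s_\circ\le2s$ and $j=1$ otherwise. In both cases the equality in \eqref{bias} gives $\|h\|^2\asymp\sqrt N\,b(L)$. Also $\|Dh\|\ge\sqrt{w_N}\,\|h\|\ge6\eta\|h\|$. By Lemma~\ref{lem:local},
 \[
  3\eta\|h\|-1/n\le\|a\|\le2\|h\|+1/n .
 \]
 Lemma~\ref{lem:shift} therefore gives $\dist(\gamma+a,\gamma)\ge c\,b(L)-Cn^{-2}$, and \eqref{twosided} completes the proof.
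\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
 If $\Delta>1$, then $Q\ge c$ and both claims are trivial. Otherwise $\Delta\log(2+1/\Delta)\le CQ$ by \eqref{compare}. It remains to bound $b=b(\|f^*\|_{\Hs})$.

 In (i) we have $\min\{s,s_\circ-s\}\ge s/2$, so $b\le CN^{3/2-s}$. Condition \eqref{prange} gives $\Delta\ge N^{3/2-s}$. Hence $b\le C\Delta\le CQ$.

 In (ii), apply Theorem~\ref{th:lower} with $\|f^*\|_{\Hs}$ in place of $L$. The resulting function has a value of $Q$ no larger than that of $f^*$. Since $1/2>1/n$, the lower bound and the assumed upper bound on its $\Rb$ hold together with positive probability. Thus $c\min\{1,b\}\le C'Q+CQ$.
\end{proof}

\section{Tools}
These are the two cited results on which the proofs depend.

\subsection{Hoeffding's inequality for vectors}
\begin{lemma}[{\citealp[Theorem~3.5]{Pi}}]\label{lem:hoeffding}
 Let $x_1,\dots,x_m$ be independent centered vectors in a separable Hilbert space, with $\|x_i\|\le M$. For every $r>0$,
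 \[
  \PP\Bigl\{\Bigl\|\sum_{i=1}^mx_i\Bigr\|\ge r\Bigr\}\le2\exp\Bigl(-\frac{r^2}{2mM^2}\Bigr).
 \]
\end{lemma}

\subsection{Esseen's smoothing inequality}
\begin{lemma}[{see \citealp[Chapter~V, \S1]{Pe}}]\label{lem:esseen}
 Let $F_1,F_2$ be distribution functions with characteristic functions $\Phi_1,\Phi_2$. Suppose that $F_2$ has a derivative bounded by $M$. There is an absolute constant $C$ such that, for every $T>0$,
 \[
  \sup_r|F_1(r)-F_2(r)|\le C\int_0^T\frac{|\Phi_1(t)-\Phi_2(t)|}{t}\,dt+\frac{CM}{T}.
 \]
\end{lemma}

\end{document}
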